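# Plastic Recurrent Neural Networks Reach P/poly in Polynomial Time If and Only If Two Cycles of Their Wiring Meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabessa and Siegelmann proved that saturated-linear recurrent neural networks with bounded time-dependent weights decide exactly P/poly in polynomial time. We determine the wiring diagrams on which this power is available, the input and output connections being unrestricted. If two distinct cycles share a neuron, then rational weights ranging over a fixed finite set yield all of P/poly in polynomial time. In particular, two internal neurons suffice. If the cycles are pairwise disjoint, then a fixed *regular* language requires time $n^{\Omega(\log n)}$ and a fixed context-free language requires time $2^{\Omega(n)}$, with constants depending on the diagram. These bounds are unconditional and allow unbounded real weights that change arbitrarily over time. The known equivalence between the forms of plasticity also fails among networks with disjoint cycles. On suitable languages, general plasticity is exponentially faster than finite-valued plasticity, and bi-valued plasticity is exponentially faster than static real weights.

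*Keywords*: Plastic neural networks; super-Turing; network architecture; cascades; lower bounds; regular languages.

## 1. Introduction

A nervous system can modify the strength of its synapses far more freely than the routes of its axons. Its plasticity therefore operates inside a wiring diagram, which fixes the feedback loops that can ever be used.

Cabessa and Siegelmann [1] studied recurrent neural networks (RNNs) whose weights may change at every time step. In polynomial time, these plastic networks decide exactly the class P/poly, known as the super-Turing level. Weights that switch between two values are enough, and more general updates add nothing. In their constructions, however, the wiring is designed for the purpose. They point out that some loop is needed, which leaves two questions. On which wiring diagrams can plasticity deliver this power? Does the form of the updates remain irrelevant when the wiring is restricted?

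We answer the first question completely. A diagram supports all of P/poly in polynomial time if and only if two of its cycles have a neuron in common. We call the remaining diagrams *cascades*. A cascade may contain any number of neurons and loops, yet no pattern of plasticity lets it decide every regular language in polynomial time. Thus a wiring that is adequate for all finite automata is already adequate for all polynomial-size circuits.

The second question has a negative answer. Among cascades, static weights, finite-valued plasticity and general plasticity give three distinct levels, separated by exponential gaps in time. Table 1 summarizes the situation.

**Table 1.** Computational power in polynomial time. The entries hold for rational as well as for real weights.

| Wiring | Plastic (finite-valued) | Plastic (general) |
|---|---|---|
| Any fixed diagram in which two cycles meet | P/poly | P/poly |
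| All cascades together | Strictly above static cascades | Strictly above finite-valued cascades; misses a regular language |

## 2. The Model

We use the model of Ref. 1. A network has finitely many cells $x_i$, all initially $0$, and two input lines $u_d,u_v$. Its dynamics is

$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}(t)x_j(t)+b_i(t)u_d(t)+b'_i(t)u_v(t)+c_i(t)\Big),\tag{1}$$

where $\sigma(x)=\min(1,\max(0,x))$. The weights depend on time but not on the input. Two *output cells* $y_d,y_v$ have no outgoing connections. The other cells are *internal*.

A nonempty binary word $u=u_0\cdots u_{n-1}$ is presented by setting $(u_d(t),u_v(t))=(u_t,1)$ for $t<n$ and $(0,0)$ afterwards. It is *classified* at time $\tau$ if $y_v(\tau)=1$, $y_d(\tau)\in\{0,1\}$, and both outputs vanish at all other times. The answer is $y_d(\tau)$. For nondecreasing $f$, a language is *decided in time* $f$ if every $u$ is correctly classified by time $f(|u|)$.

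As in Ref. 1, the weights of a network lie in a bounded interval, unless we say otherwise. A network is *static* if its weights are constant, *bi-valued* if its time-dependent weights take two values, and *finite-valued* if its weights take finitely many values altogether. Static and bi-valued networks are finite-valued.

A *wiring diagram* is a finite directed graph $G$, with loops allowed and without parallel edges. A network is *on* $G$ if its internal cells are the vertices of $G$ and, for internal $i,j$, the weight $a_{ij}$ is identically zero unless $j\to i$ is an edge. Biases, connections from the input lines and connections to the output cells are unrestricted.

Cycles are simple and directed, and loops count as cycles. We call $G$ a *cascade* if its cycles are pairwise vertex-disjoint. The smallest diagram that is not a cascade has the three edges $1\to1$, $1\to2$ and $2\to1$.

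A *randomized* network on $G$ is a probability distribution over networks on $G$. It must classify each word correctly and in time with probability at least $2/3$. Random coins such as those of Ref. 1 are a special case, since they act as random biases.

## 3. The Computational Power of Plastic RNNs: Previous Work

Siegelmann and Sontag showed that static rational networks simulate Turing machines [2], and that static real networks decide P/poly in polynomial time [3]. The plastic counterpart reads as follows.

**Theorem 1 (Cabessa and Siegelmann [1]).** *For plastic networks, whether rational or real and whether bi-valued or general:*

(a) *the languages decidable in polynomial time are those of P/poly;*

(b) *every language is decidable in exponential time.*

Cabessa and Strozecki refined this theorem according to the Kolmogorov complexity of the weights [4]. Other work limits the number of analog cells in a static network [5], or the width of an iterated deep block [6]. These results do not classify wiring diagrams.

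Cascades go back to the decomposition theory of automata [7]. Giles et al. showed that static cascade-correlation networks cannot represent all finite automata [8]. Knorozova and Ronca related static neural cascades with positive recurrent weights to the star-free languages [9]. These limitations concern fixed weights and an immediate answer. A plastic cascade can instead store the whole input in one cell and then process it for polynomially many steps, using new real weights at each step.

For related state-space models with logarithmic precision, Merrill, Petty and Sabharwal [10] excluded word problems of nonsolvable groups. They use Barrington's theorem [11] and assume $\mathrm{TC}^0\ne\mathrm{NC}^1$. Our hard regular language is of the same kind, but our proof assumes neither a precision bound nor a separation of complexity classes.

## 4. Results

### 4.1. The wiring diagrams that support super-Turing power

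We first show that a single meeting of two cycles is sufficient.

**Theorem 2.** *Let $G$ be a diagram that is not a cascade. There is a finite set $Q\subset\mathbb Q$ such that every language in P/poly is decided in polynomial time by a network on $G$ with all weights in $Q$.*

**Proof.** See Appendix A. □

For the converse, let $\Gamma$ be the alternating group $A_5$, and give each of its 60 elements a distinct six-bit code. Let $L_\Gamma$ consist of the nonempty concatenations of codes whose product is the identity. This language is regular. We also use the context-free language

$$L_{\rm idx}=\{v\,1\,v'\,1\,0^{|v'|}: v,v'\in\{0,1\}^*\}.$$

**Theorem 3.** *For every cascade $G$ there is $c>0$ with the following property. Consider a network on $G$, possibly randomized and with unbounded real weights.*

(a) *If it decides $L_\Gamma$ in time $f$, then $f(n)\ge n^{c\ln n}$ for all large $n$.*

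(b) *If it decides $L_{\rm idx}$ in time $f$, then $f(n)\ge 2^{cn}$ for all large $n$.*

**Proof.** See Appendix A. □

Point (a) is the main lower bound. We round the states of a fast cascade to few values while preserving the monotonicity of each cell. An entropy argument then produces approximate symmetries, one for each group element, of what a cell knows about the product. Repeated commutators shrink these symmetries until they hardly move any state. Since every element of $\Gamma$ is a commutator, the cell knows almost nothing about the product. The cells can then be eliminated one at a time.

Theorems 1–3 together give the classification.

**Corollary 4.** *For a diagram $G$, the following are equivalent.*

(i) *Two distinct cycles of $G$ share a vertex.*

(ii) *Finite-valued rational networks on $G$ decide exactly P/poly in polynomial time.*

(iii) *Every regular language is decided in polynomial time by some network on $G$ with possibly unbounded real weights.*

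### 4.2. The computational power of plastic cascades

The models that coincide under free wiring come apart on cascades.

**Theorem 5.**

(a) *Some language is decided in time $n+1$ by a bi-valued rational network on a cascade, but requires time $2^{\Omega(n)}$ for every static real network on a cascade.*

(b) *Some language is decided in time $O(n^3\log n)$ by a rational network on a cascade with four vertices, but requires time $2^{\Omega(n)}$ for every finite-valued real network on a cascade.*

**Proof.** See Appendix A. □

Hence the reduction of general plasticity to bi-valued plasticity in Theorem 1(a) must sometimes introduce intersecting cycles, however many cells it adds. By contrast, Theorem 1(b) does not need them.

**Theorem 6.** *There is a cascade on which bi-valued rational networks decide every language in time $O(n2^n)$.*

**Proof.** See Appendix A. □

The bounds of Theorems 3(b) and 5(b) are therefore optimal up to the constant in the exponent.

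## 5. Discussion

These results distinguish deciding a nonrecursive language from attaining the super-Turing level. The former needs no recurrence: the acyclic network in the proof of Theorem 5(a) decides any language defined by word length. The latter needs a neuron at which two feedback paths converge. Neither additional cells, nor unbounded weights, nor randomness can replace that feature.

They also show why the form of plasticity is immaterial in Ref. 1. A network with intersecting cycles can store its input, wait for as much advice as it needs, and then unpack the input. A cascade cannot unpack an arbitrary stored word in polynomial time. The information that its weights carry *while the input arrives* then becomes a resource, and finite-valued weights carry only a bounded amount per step.

## 6. Conclusion

The polynomial-time power of plastic networks extends to every diagram in which two cycles meet, and to no other diagram. Several quantitative questions remain. Theorem 2 uses finitely many weight values, and we have not shown that two values suffice on every such diagram. We do not know whether the bound of Theorem 3(a) is tight. Finally, the languages of Theorem 5 are obtained probabilistically, and explicit examples would be of interest.

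## Appendix A. Proofs of the Results

In a cascade, a cell has at most one predecessor in its own strongly connected component. Two such predecessors would give two distinct cycles through the cell. Each component is thus a cycle or a single cell without a loop.

In all lower bounds we adjoin a cell $x_*$ with $x_*(t+1)=\sigma(x_*(t)+y_d(t))$. A run *accepts at time* $T$ if $x_*(T)=1$. For a word classified before $T$, this agrees with the answer. The graph of all cells, including $y_d,y_v,x_*$, is still a cascade, and $N$ denotes its number of vertices. We allow Eq. (1) to start from any state in $\mathbb R^N$. Implied constants may depend on the diagram.

We use Warren's bound [12] in the version that allows zero signs [13]. It implies that $s\ge1$ real polynomials of degree at most $d\ge1$ in $D$ variables have at most $(22ds)^D$ sign vectors in $\{-,0,+\}^s$.

We begin with a technical lemma used in every lower bound. It adapts the layer-by-layer counting of Bartlett, Maiorov and Meir [14], treating the whole history of a cycle as one layer.

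**Lemma 7.** *Consider a cascade with $N$ cells, times $0\le t_0<T$, and $q\ge1$ input streams starting at $t_0$. Suppose that the state at $t_0$ and all weights are affine functions of $\theta\in\mathbb R^D$. Then $\mathbb R^D$ has a partition into at most $(176qNT^3)^{DN}$ pieces, each defined by at most $4qNT^2$ polynomial sign conditions, such that acceptance at time $T$ is constant on each piece for each stream. If the weights do not depend on $\theta$, the polynomials are affine.*

**Proof.** We treat the components in topological order. We maintain that, on each piece and for each stream, every value $x_i(t_0+k)$ in a treated component is a polynomial of degree at most $k+1$.

Fix a piece and a stream. A cell $i$ of the next component satisfies

$$x_i(t_0+k+1)=\sigma\big(a_{i,k}\,x_{i^-}(t_0+k)+e_{i,k}\big).$$

Here $i^-$ is its predecessor in the component, $a_{i,k}$ is affine, and $e_{i,k}$ is a polynomial of degree at most $k+2$. If there is no such predecessor, take $i^-=i$ and $a_{i,k}=0$. Define

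$$F_{i,0}=\{x_i(t_0)\},\qquad F'_{i,k+1}=\{a_{i,k}\phi+e_{i,k}:\phi\in F_{i^-,k}\},\qquad F_{i,k+1}=F'_{i,k+1}\cup\{0,1\}.$$

Then $|F_{i,k}|\le2k+1$. Split the piece by the signs of $\phi$ and $\phi-1$, for all $\phi\in F'_{i,k}$ with $1\le k\le T-t_0$ and for all streams. This uses at most $4qT^2$ polynomials per cell, each of degree at most $2T$.

By induction on $k$, the value $x_i(t_0+k)$ coincides on each new piece with a single member of $F_{i,k}$, and the signs determine whether it equals $1$. By Warren's bound, each component multiplies the number of pieces by at most $(176qNT^3)^D$. If the weights do not depend on $\theta$, all the polynomials constructed are affine. □

### A.1. The lower bounds of Theorem 3

Call a map $F:\mathbb R^N\to\mathbb R^N$ *triangular* if each coordinate $F_i$ depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$. Compositions of triangular maps are triangular. The next lemma is a linear form of cylindrical decomposition.

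**Lemma 8.** *Fix $N$. For every finite set $H$ of affine functions on $\mathbb R^N$, there is a triangular map $r$ with $(|H|+2)^{O(1)}$ values such that every member of $H$ has the same sign at $r(x)$ as at $x$, for all $x$.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. Write $x=(x',x_N)$. The members of $H$ that involve $x_N$ are multiples of functions $x_N-\phi_j(x')$. Apply the induction hypothesis to the other members together with all differences $\phi_j-\phi_k$, obtaining $r'$.

The numbers $\phi_j$ have the same order, including ties, at $x'$ and at $r'(x')$. In both cases they cut the line into at most $2|H|+1$ points and open intervals, and these parts correspond in order. For each value of $r'$, choose a representative of each part. Let $r(x)$ consist of $r'(x')$ and the representative of the part corresponding to the one that contains $x_N$. □

A *program* of length $n$ and depth $N$ consists of a point $\xi_0\in\mathbb R^N$ and triangular maps $F_{j,a}$, for $1\le j\le n$ and $a\in\Gamma$. On letters $g_1,\dots,g_n$, its states are $\xi_j=F_{j,g_j}(\xi_{j-1})$. It has *width* $W$ if each $\xi_j$ takes at most $W$ values.

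Take the letters independent and uniform, and put $h_j=g_1\cdots g_j$. Write $U$ for the uniform law on $\Gamma$ and $\|\cdot\|$ for the $\ell^1$ norm. Define

$$\Delta(h\mid\xi)=\mathbb E\,\|\mathrm{law}(h\mid\xi)-U\|=\|\mathrm{law}(\xi,h)-\mathrm{law}(\xi)\otimes U\|.$$

This is a convex and 2-Lipschitz function of the joint law. Let $\Delta_N(n,W)$ be the supremum of $\Delta(h_n\mid\xi_n)$ over programs with these parameters.

**Lemma 9.** *If $n\to\infty$ and $\ln W=o(\ln^2n)$, then eventually $\Delta_1(n,W)\le n^{-1/11}$.*

**Proof.** By convexity,

$$\Delta(h_t\mid\xi_t)\le\Delta(h_t\mid\xi_{t-1},g_t)=\Delta(h_{t-1}\mid\xi_{t-1}).$$

It therefore suffices to prove the bound at one time. Below, $H$ and $I$ denote Shannon entropy and mutual information.

*Step 1: choosing the time.* Put $\lambda=n^{-1/2}$ and

$$\Psi_t=\min_Y\,\big[H(h_t\mid Y)+\lambda H(Y)\big],$$

where $Y$ ranges over the nondecreasing functions of $\xi_t$. We have $\Psi_0=0$ and $\Psi_n\le\ln60$. Hence some $t$ satisfies $\Psi_t-\Psi_{t-1}\le(\ln60)/n$.

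Let $Y$ attain $\Psi_t$, and abbreviate $s=\xi_{t-1}$, $h=h_{t-1}$ and $g=g_t$. For each value of $g$, the variable $Y$ is a nondecreasing function of $s$. Moreover, $g$ is independent of $(s,h)$. Thus

$$\Psi_{t-1}\le H(h\mid Y,g)+\lambda H(Y\mid g)\le\Psi_t-\lambda I(Y;g).$$

We also have $\Psi_{t-1}\le H(h\mid s)+\lambda\ln W$, so

$$I(h_t;s,g\mid Y)=H(h_t\mid Y)-H(h\mid s)\le\Psi_t-\Psi_{t-1}+\lambda\ln W.$$

Both mutual informations are therefore at most $n^{-1/2+o(1)}$.

Let $p_s$ be the law of $h$ given $s$, and let $r_Y$ be the law of $h_t$ given $Y$. Write $pa$ for the right translate of a law $p$ by $a\in\Gamma$. Set $\varepsilon=n^{-1/5}$. For large $n$ and every $a$, Pinsker's inequality gives

$$\|\mathrm{law}(Y\mid g=a)-\mathrm{law}(Y)\|\le\varepsilon,\qquad \mathbb E\big[\|p_sa-r_Y\|\ \big|\ g=a\big]\le\varepsilon.\tag{A.1}$$

*Step 2: alignments.* Divide $[0,1)$ into consecutive intervals, one for each value of $s$ in increasing order, with lengths equal to the probabilities of these values. This turns $p_s$ into a step function $p(x)$ with fewer than $W$ jumps. Define a step function $r(x)$ from $Y$ in the same way.

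An *alignment* is an increasing injection into $[0,1)$, defined on a finite union of subintervals of $[0,1)$, that is a translation on each of them. It preserves Lebesgue measure. An alignment $\psi$ with domain $J$ has *type* $(a,\eta,\rho)$ if, with $K=n^{1/10}$,

1. $|J|\ge1-\eta$;
2. $\int_J\|p(\psi x)-p(x)a\|\,dx\le\eta$;
3. $|\psi x-x|\le\rho$ on $J$, outside a set of measure at most $K\eta$.

Its inverse then has type $(a^{-1},\eta,\rho)$.

Fix $a$. For each value $y$ of $Y$, the states that the letter $a$ sends to $y$ occupy an interval of length $\Pr(Y=y\mid g=a)$. These intervals occur in the order of $y$. Translate as long an initial segment of each as possible onto an initial segment of the interval that represents $Y=y$.

By (A.1), the resulting alignment $\phi_a$ has domain of measure at least $1-\varepsilon$ and satisfies $\int\|r(\phi_ax)-p(x)a\|\,dx\le\varepsilon$. Consequently $\phi_1^{-1}\circ\phi_a$ has type $(a,2\varepsilon,1)$, where the subscript $1$ is the identity of $\Gamma$.

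*Step 3: commutators.* We use the classical principle, familiar from the Zassenhaus lemma, that a commutator of small motions is much smaller. Suppose that $\psi$ and $\chi$ have types $(a,\eta,\rho)$ and $(b,\eta,\rho)$. We claim that

$$\chi\circ\psi\circ\chi^{-1}\circ\psi^{-1}\quad\text{has type}\quad(a^{-1}b^{-1}ab,\ 68\eta,\ \rho/K).\tag{A.2}$$

Conditions 1 and 2 hold even with $4\eta$, by measure preservation and the triangle inequality. For condition 3, take $x_0$ in the domain and put

$$x_1=\psi^{-1}x_0,\quad x_2=\chi^{-1}x_1,\quad x_3=\psi x_2,\quad x_4=\chi x_3.$$

Outside a set of measure at most $4K\eta$, all four moves have length at most $\rho$. All five points then lie in $V=[x_0-4\rho,x_0+4\rho]$. Writing $d_\psi(x)=\psi x-x$, we have

$$x_4-x_0=\big[d_\psi(x_2)-d_\psi(x_1)\big]+\big[d_\chi(x_3)-d_\chi(x_2)\big].$$

Since $\psi$ is increasing and preserves measure, any $x<x'$ in its domain satisfy

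$$d_\psi(x')-d_\psi(x)=\big|[\psi x,\psi x']\setminus\mathrm{ran}\,\psi\big|-\big|[x,x']\setminus\mathrm{dom}\,\psi\big|.$$

The same holds for $\chi$. Let $E$ be the union of the complements in $[0,1)$ of the domains and ranges of $\psi$ and $\chi$, so that $|E|\le4\eta$. Outside the exceptional set we obtain $|x_4-x_0|\le2|E\cap V|$.

The integral of $2|E\cap V|$ over $x_0$ is at most $64\rho\eta$. By Markov's inequality, it exceeds $\rho/K$ on a set of measure at most $64K\eta$. This proves (A.2).

*Step 4: conclusion.* Every element of $A_5$ is a commutator [15]. By induction, for every $a$ and $k$ there is an alignment of type $(a,\eta,\rho)$ with $\eta=2\varepsilon\cdot68^k$ and $\rho=K^{-k}$. Take the least $k$ with $K^k\ge nW$. Then $k=o(\ln n)$, so $68^k=n^{o(1)}$.

If such an alignment $\psi$ moves $x$ by at most $\rho$, then $p(\psi x)=p(x)$ unless $x$ is within $\rho$ of a jump. Therefore

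$$\int_0^1\|p(x)-p(x)a\|\,dx\le\eta+2(\eta+K\eta+2W\rho)\le n^{-1/10+o(1)}.$$

The average of $p(x)a$ over $a$ is $U$. Hence the same bound holds for $\Delta(h\mid s)$. □

**Lemma 10.** *Fix $N$. If $n\to\infty$ and $\ln W=o(\ln^2n)$, then $\Delta_N(n,W)\to0$.*

**Proof.** We use induction on $N$, starting from $\Delta_0=0$. Split the letters into $m=\lfloor n^{1/20}\rfloor$ consecutive blocks, each of length at least $n/(2m)$. Condition on the values $z_0,\dots,z_m$ of the first coordinate at the block boundaries.

The first coordinate evolves independently of the other coordinates. The blocks are thus conditionally independent, and block $j$ is uniform among the words leading from $z_{j-1}$ to $z_j$. Let $\nu_j$ be the law of its product. For large $n$, Lemma 9 gives $\mathbb E\|\nu_j-U\|\le(n/(2m))^{-1/11}$.

We can generate the blocks in two stages. First, for each $j$ and $a\in\Gamma$, draw a word $w_{j,a}$ from the conditional law of block $j$ given that its product is $a$. If $\nu_j(a)=0$, take any word for that block leading from $z_{j-1}$ to $z_j$. Second, draw independent $k_j\sim\nu_j$ and use the words $w_{j,k_j}$.

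Replacing the $k_j$ by uniform elements changes the joint law of $(\xi_n,k_1\cdots k_m)$ by at most $m(n/(2m))^{-1/11}$ in norm. Once the $z_j$ and $w_{j,a}$ are fixed, the first coordinate is constant at each boundary. The other coordinates form a program of depth $N-1$ and width $W$ on the letters $k_1,\dots,k_m$. By convexity,

$$\Delta_N(n,W)\le2m\big(n/(2m)\big)^{-1/11}+\Delta_{N-1}(m,W).$$

The first term tends to zero. So does the second, because $\ln W=o(\ln^2m)$. □

The next proof approximates a cascade by a program of small width. For a single monotone branching program, such an approximation is due to Meka and Zuckerman [16]. Here a later cell may amplify a tiny difference between earlier cells, so the coordinates must be rounded jointly.

**Proof of Theorem 3(a).** Suppose that no $c$ works. Since time bounds are nondecreasing, there is then a sequence of possibly randomized networks on $G$ deciding $L_\Gamma$, and of lengths $n\to\infty$, for which $T=f(6n)+6n+1$ satisfies $\ln T=o(\ln^2n)$.

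Present the codes of $n$ uniform letters. We show that, uniformly over all choices of weights,

$$\Pr(\text{accept at }T\mid h_n=1)-\Pr(\text{accept at }T\mid h_n\ne1)\to0.\tag{A.3}$$

This is a contradiction, because correctness requires the average of this difference over the weights to be at least $1/3$.

*Triangular form.* Fix the weights. Number the cells component by component in topological order. On each cycle, let the numbers advance by one edge per time step. The new value of coordinate $i$ then depends only on the input and on the old coordinates $1,\dots,i$. It is monotone in the old coordinate $i$, in a direction that depends only on $i$ and $t$. Changing the signs of the coordinates, successively in time, makes every transition triangular.

*Rounding.* Fix $1\le j\le n$. For a state $\xi\in\mathbb R^N$ at time $6j$, let $A_\xi\subseteq\Gamma^{n-j}$ be the set of continuations that lead to acceptance at time $T$. By Lemma 7, there are at most $R=(176\cdot60^nNT^3)^{N^2}$ distinct sets $A_\xi$.

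Draw $q=\lceil2n^2\ln R\rceil+1$ uniform continuations. A fixed set of density greater than $n^{-2}$ is missed with probability less than $R^{-2}$. Hence some sample meets every symmetric difference $A_\xi\triangle A_{\xi'}$ of density greater than $n^{-2}$.

Apply Lemma 7 to this sample. Its pieces are defined by $(nT)^{O(1)}$ affine functions in total. Lemma 8 gives a triangular map $r_j$, with $(nT)^{O(1)}$ values, that sends each piece into itself. For every $\xi$, the sets $A_\xi$ and $A_{r_j(\xi)}$ agree on the sample. They therefore differ in density at most $n^{-2}$.

*Comparison.* Insert $r_j$ after the $j$th letter, successively for $j=1,\dots,n$. The state to which $r_j$ is applied is independent of the remaining letters. Each insertion thus changes the answer with probability at most $n^{-2}$.

We obtain a program of depth $N$ and width $(nT)^{O(1)}$ whose final state determines the original answer, except with probability at most $1/n$. By Lemma 10, the joint law of this state and $h_n$ is within $o(1)$ of independence. As $h_n$ is uniform on 60 values, (A.3) follows. □

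**Proof of Theorem 3(b).** For $w\in\{0,1\}^m$ and $0\le j<m$, we have $w10^j\in L_{\rm idx}$ if and only if $w_{m-1-j}=1$. Put $T=f(2m)+m+1$. By averaging, fix weights for which acceptance at time $T$ is correct on at least $2/3$ of the pairs $(w,j)$.

For at least $1/6$ of the words $w$, the vector of $m$ answers is within Hamming distance $0.4m$ of the reversal of $w$. A Hamming ball of this radius has at most $2^{0.98m}$ elements. There are thus at least $2^{0.02m}/6$ distinct answer vectors. Lemma 7, with the state at time $m$ as parameter, allows at most $(176mNT^3)^{N^2}$. Hence $f(2m)\ge2^{\Omega(m)}$. □

### A.2. The construction of Theorem 2

For a bit string $z$, put $\langle z\rangle=\sum_{i\ge1}z_i4^{-i}\in[0,1/3)$, a variant of the encoding of Ref. 2. We use this number as a queue. One-dimensional piecewise-affine maps have been used to simulate bounded-space computation before [17]. Here we need one finite set of maps that serves for all lengths. Our *instructions* send $y$ to

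$$2y,\quad y/2,\quad3y,\quad y/3,\quad y+\sigma(y),\quad y-\sigma(y),$$

or to one of

$$\begin{aligned}\mathrm{Split}(y)&=4y+2\sigma(6y-\tfrac12)-2,\\ \mathrm{Join}(y)&=y-3\sigma(y)+2,\\ \mathrm{Nand}(y)&=\tfrac14\big(y+1-\sigma(24y-\tfrac{13}2)\big).\end{aligned}$$

**Lemma 11.** *For every Boolean circuit $\mathcal C$, there is a sequence of instructions that maps $\langle z\rangle$ to $\langle\mathcal C(z)\rangle$ for every input $z$. Its length is polynomial in the size of $\mathcal C$, and all intermediate values lie in $[-20,20]$.*

**Proof.** Let $\varepsilon\in[0,1)$ be a multiple of $2^{-M}$. We first realize, for a leading bit $d$, the operation

$$\langle dz\rangle\longmapsto\langle z\rangle+d\varepsilon.\tag{A.4}$$

Split produces $\langle z\rangle+3d-2$, which is negative if $d=0$ and at least $1$ if $d=1$.

For $i\ge1$, choose an integer $a_i\ge0$ with $\mu_i=2^i3^{-a_i}\in[1,3)$. We can multiply by $\mu_i$ in $O(i)$ instructions while keeping the running factor in $[1,6)$. Applying $y+\sigma(y)$ and undoing the multiplication adds $d/\mu_i$.

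The number $1/\mu_i$ is an odd multiple of $2^{-i}$. Choosing indices from $M$ downwards, we find a subset of $\{1/\mu_1,\dots,1/\mu_M\}$ whose sum is $\varepsilon$ modulo $1$. Perform these additions, and apply $y-\sigma(y)$ whenever the accumulated coefficient of $d$ reaches $1$. This coefficient stays in $[0,2)$ and ends at $\varepsilon$. Join now completes (A.4). We have used $O(M^2)$ instructions, and absolute values have stayed below $6\cdot10/3=20$.

With $k$ operations (A.4), we can turn $z_1\cdots z_k$ into any prescribed list $z_{i_1}\cdots z_{i_{k'}}$. The $j$th operation uses

$$\varepsilon=\sum_{p:\,i_p=j}4^{-(k-j+p)},$$

which writes the copies of $z_j$ into empty positions behind the remaining old bits.

Finally, Nand prepends the NAND of the first two bits. Write $\mathcal C$ with NAND gates. Evaluate each gate by copying its arguments to the front and applying Nand. At the end, select the output bits. □

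**Proof of Theorem 2.** Let distinct cycles $C_1,C_2$ share a vertex. From that vertex, $C_1C_2$ and $C_2C_1$ are different closed walks of the same length $\ell$. Choose a maximal run of positions at which they differ, and rotate the indices. We obtain a closed walk $\pi_0,\dots,\pi_\ell=\pi_0$ and a side walk $\pi'_a,\dots,\pi'_\ell$, with $0\le a\le\ell-2$, such that

$$\pi'_a=\pi_a,\qquad\pi'_\ell=\pi_\ell,\qquad\pi'_k\ne\pi_k\quad(a<k<\ell).$$

Put $\lambda=16^{-\ell}$, $\delta=\lambda/8$ and $\eta=\lambda\delta$. At each step, every weight not mentioned below is zero.

*Recording.* The *token* at time $t$ is the value of the cell $\pi_{t\bmod\ell}$. It passes to the next cell of $\pi$ with weight $1/16$, and that cell also receives $\eta(u_v/4+u_d/16)$. Without other signals, the token equals $\eta\langle z\rangle$, where

$$z=u_v(t-1)u_d(t-1)\cdots u_v(0)u_d(0)$$

is the record of the input lines. We then say that the token is *waiting*.

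*Rounds.* Time is divided into rounds of $\ell$ steps, each with parameters $\alpha,\beta,\gamma$. At step $a$ of a round, the first edge of the side walk has weight $16^a\alpha$ and its target has bias $\beta$. At the following steps, the successive edges of the side walk have weight $1$, except the last, which has weight $\gamma$. If the input has already ended, the round acts on the token by

$$x\longmapsto\sigma\big(\lambda x+\gamma\,\sigma(\alpha x+\beta)\big).$$

Call the round *safe* if $\sigma(\alpha x+\beta)=0$ on $[0,\delta]$. Since $16^a\eta\le\delta$, a waiting token remains waiting through a safe round, whether or not the input has ended.

*Instructions.* Represent $y$ by the token $x=1/2+y/100$. Each instruction has the form $y\mapsto Ay_1+C$, where

$$y_1=y+B\sigma(\alpha'y+\beta'),\qquad A\ge\tfrac14,\quad|B|\le3,\quad|C|\le2,\quad\alpha'>0,\quad\beta'\le0.$$

If its argument and result lie in $[-20,20]$, it is realized by three safe rounds. Their side signals are as follows.

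1. The signal $(\lambda B/100)\,\sigma(\alpha'(100x-50)+\beta')$ gives the token $\lambda(1/2+y_1/100)\ge2\delta$.
2. The signal $\frac12(1-\lambda^2)\,\sigma(x/\delta-1)$ gives the token $1/2+\lambda^2y_1/100$.
3. The last signal is $\gamma\,\sigma(x-\theta)$, where $\gamma=A/\lambda^2-\lambda$ and $\theta=\frac12-(\frac12+\frac C{100}-\frac\lambda2)/\gamma$.

In the third round, $\gamma>4$ and $\theta\ge1/4$, and

$$\lambda x+\gamma(x-\theta)=\tfrac12+(Ay_1+C)/100\in[\tfrac14,\tfrac34].$$

It follows that $0<x-\theta<1$. Neither activation saturates, and the result is correct.

*Stages.* Let $L\in$ P/poly. The network runs through consecutive stages. Stage $j$ begins with a loading round with $(\alpha,\beta,\gamma)=(0,1,1/2)$. At step $a$ of this round, at a time that we call $t_j$, the line $u_v$ also feeds $\pi'_{a+1}$ with weight $-1$.

If $|u|>t_j$, the token remains waiting throughout the stage, since all other rounds are safe. If $|u|\le t_j$, the loading round turns a waiting token into $1/2+\eta\langle z\rangle$, where $z$ is the record at the end of that round. The additional instruction $y\mapsto y/(100\eta)$, which has the form above, then gives $y=\langle z\rangle$.

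Next apply Lemma 11 to a circuit of size polynomial in $t_j$. On the record of a nonempty word $u$ with $|u|\le t_j$, the circuit outputs $11$ if $u\in L$ and $01$ otherwise. On the all-zero record, it outputs $00$. Thus $y\in\{5/16,1/16,0\}$.

At the first step of the last round, the output cells compute $y_v=\sigma(16y)$ and $y_d=\sigma(4y-1/4)$, where $y=100x-50$. They give the correct answer in the first two cases. Both vanish if $y=0$ or the token is waiting. The side signal of this round is $-\sigma(x/\delta-1)$, which resets a loaded token to $0$. From then on it behaves as a waiting token with the all-zero record, so no second answer is produced.

Each word is answered in the first stage with $t_j\ge|u|$. Since $t_{j+1}$ is polynomially bounded in $t_j$, this takes polynomial time. The weights come from a finite list of rationals that depends only on $G$. □

### A.3. The forms of plasticity on cascades

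**Proof of Theorem 5(a).** For $S\subseteq\mathbb N$, consider $\{u:|u|\in S\}$. It is decided at time $|u|+1$ by

$$d(t+1)=\sigma(u_v(t)),\qquad y_v(t+1)=\sigma(d(t)-u_v(t)),\qquad y_d(t+1)=\sigma(\mathbf 1_S(t)\,d(t)-u_v(t)).$$

Choose $S$ by fair coin tosses, and fix a cascade. Apply Lemma 7 with the static weights as parameter, $t_0=0$, the inputs $1,11,\dots,1^m$, and $T=\lfloor2^{cm}\rfloor+1$. For small $c>0$ and large $m$, there are at most $2^{m/2}$ answer vectors. The probability that one of them agrees with $S$ is at most $2^{-m/2}$.

By the Borel–Cantelli lemma, almost surely every static network on this cascade that decides the language has $f(m)>2^{cm}$ for all large $m$. There are only countably many cascades, so one $S$ works for all of them. □

**Proof of Theorem 5(b).** Choose independent $\omega_k$ uniformly in $\{0,\dots,k\}$. Write $\omega\cdot u=\sum_k\omega_ku_k$, and let

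$$L_\omega=\big\{u:\ \omega\cdot u\equiv|u|\pmod{2^{\lfloor\log_2|u|\rfloor}}\big\}.$$

*Upper bound.* Put $S(t)=\sum_{k<t}\omega_ku_d(k)$ and $l(t)=\min(t,|u|)$. Two cells with loops and bounded rational weights maintain $S(t)/(t+1)^2$ and $l(t)/(t+1)$.

The network tests all pairs $(n,S)$ with $n\ge1$ and $0\le S\le n^2$, in lexicographic order. Each test starts at a time $t>n$. The integer

$$Z=S(t)-S+(t+1)^2\,(l(t)-n)$$

vanishes exactly when $|u|=n$ and $\omega\cdot u=S$. It is an affine function of the two cells, with coefficients of magnitude at most $2^k$ for some $k=O(\log t)$.

Two further cells are loaded with $\sigma(2^{-k}(Z+1))$ and $\sigma(2^{-k}Z)$. After $k$ steps with loop weight $2$, their difference is $1$ if $Z=0$ and $0$ otherwise. This difference is sent to $y_v$, and also to $y_d$ if $(n,S)$ satisfies the congruence. The total time is $O(n^3\log n)$.

*Lower bound.* Fix a cascade and a bound $V$ on the number of weight values. Let $m\ge2$ be a power of two. For a network with these parameters and a relatively open simplex in $\mathbb R^N$, consider the set of $w\in\{0,1\}^m$ whose state at time $m$ lies in the simplex. Let $\mathcal A_m$ be the family of all sets obtained in this way.

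We claim that $|\mathcal A_m|\le2^{O(m)}$. There are $2^{O(m)}$ ways to specify which of the $V$ values each weight takes at each time before $m$. Fix one of them. The simplex is given by at most $N+1$ affine sign conditions. Regard their coefficients and the $V$ values as $O(1)$ real variables.

For each $w$ and each of the $3^{Nm}$ saturation patterns, the arguments of $\sigma$ and the final affine tests are polynomials of degree at most $m+1$ in these variables. The set is therefore determined by the signs of $2^{O(m)}$ polynomials of this degree. Warren's bound proves the claim.

Now let $A\subseteq\{0,1\}^m$ have at least $2^{m/2}$ elements. The differences of its elements have rank at least $m/2$ over $\mathbb F_2$. They thus have a square submatrix of order $m/2$ that is invertible modulo $m$. Once the $\omega_k$ outside its columns are fixed, at most one choice of the others makes $\omega\cdot w$ constant modulo $m$ on $A$. This event therefore has probability at most $1/(m/2)!$.

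By the union bound and the Borel–Cantelli lemma, we can fix $\omega$ with the following property. For every cascade, every $V$ and all large powers of two $m$, each member of $\mathcal A_m$ on which $\omega\cdot w$ is constant modulo $m$ has fewer than $2^{m/2}$ elements.

Suppose that a finite-valued network on a cascade decides $L_\omega$ in time $f$. For $|w|=m$ and $0\le j<m$, the word $w0^j$ is accepted exactly when $\omega\cdot w\equiv j\pmod m$. Apply Lemma 7 to these $m$ continuations, with the state at time $m$ as parameter and $T=f(2m)+m+1$. Prefixes whose states lie in the same piece $P$ have the same residue.

Making the inequalities of $P\cap[0,1]^N$ weak gives a polytope with $(mT)^{O(1)}$ vertices. By Carathéodory's theorem, each point of $P\cap[0,1]^N$ lies in a relatively open simplex spanned by some of these vertices. That simplex is contained in $P$. Indeed, an affine function that is nonnegative on a simplex and positive at one point is positive on its relative interior.

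Hence $(mT)^{O(1)}$ members of $\mathcal A_m$, each with constant residue, cover $\{0,1\}^m$. This forces $(mT)^{O(1)}\ge2^{m/2}$. Since $f$ is nondecreasing, $f(n)\ge2^{\Omega(n)}$. □

**Proof of Theorem 6.** As in Ref. 1, we compare the input with all words in turn. The comparison is done here by subtraction and amplification. Six control cells $e_1,\dots,e_6$ have plastic biases in $\{0,1\}$ and no other input. The remaining cells have static weights and are updated simultaneously by

$$\begin{aligned}
r&\leftarrow\sigma\big((r+u_d+u_v)/4\big),& d&\leftarrow\sigma(u_v),\\
g&\leftarrow\sigma(r+d-u_v-1),& h&\leftarrow\sigma(h+g),\\
z&\leftarrow\sigma\big((z+e_1+e_2)/4-e_3\big),& p_\pm&\leftarrow\sigma\big(\pm(h-z)+e_4-1\big),\\
a&\leftarrow\sigma(2a+p_++p_--2e_3),& y_v&\leftarrow\sigma(e_5-a),\qquad y_d\leftarrow\sigma(e_6-a).
\end{aligned}$$

The only cycles are the loops at $r,h,z,a$, so the diagram is a cascade.

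Put $\kappa(u)=\sum_{k<|u|}(1+u_k)4^{k-|u|}$. The cell $h$ equals $0$ before time $|u|+2$, and equals $\kappa(u)$ from then on. If $u\ne v$, the base-4 expansions of $\kappa(u)$ and $\kappa(v)$ differ within the first $|v|+1$ places. Their digits are at most $2$, so $|\kappa(u)-\kappa(v)|\ge4^{-|v|-2}$. Also $\kappa(v)\ge1/4$.

Test all nonempty words $v$ in order of length. A pulse of $e_3$ clears $z$ and $a$. The cells $e_1,e_2$ then replay $v$, which brings $z$ to $\kappa(v)$ at a time at least $|v|+2$. A pulse of $e_4$ at that time transfers $|h-z|$ to $a$. After $2|v|+4$ further steps, $a$ equals $0$ if $u=v$ and $1$ otherwise.

Now pulse $e_5$, together with $e_6$ if $v$ belongs to the language. Only the test of $v=u$ produces an output. That output is correct and appears within $O(n2^n)$ steps. □
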